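# Model-free equilibrium seeking in monotone aggregative games: Near-optimal exponential convergence for affine prices and a barrier for nonlinear prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many broadcast rounds a coordinator needs to reach an $\epsilon$-equilibrium of a monotone aggregative game with an $n$-dimensional aggregate, when it observes only the average optimal response. For affine prices and normalized data, we show that $O(n^2\log(1/\epsilon))$ rounds suffice. The bound requires no strong convexity, no small-gain condition and no knowledge of the costs, and it does not depend on the number of agents. It is optimal up to a factor $\log n$, among deterministic coordinators if $\epsilon\le n^{-28}$, and among randomized ones if $\epsilon\le n^{-4n}$. In contrast, if the price is the gradient of an unknown smooth convex function, then $2^{n-1}$ rounds are necessary at an accuracy $2^{-O(n^2)}$. We also obtain near-matching bounds, at high accuracy, for solving zero-sum matrix games from best responses alone.

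**Keywords:** Aggregative games, Multi-agent systems, Model-free control, Query complexity.

## I. Introduction

In an aggregative game, each agent is affected by the others only through their average decision. Such games describe electricity demand, vehicle charging and network congestion. They admit a simple architecture for equilibrium seeking: a coordinator broadcasts a forecast of the average, the agents react to it, and the coordinator measures the true average.

The feedback laws used in this architecture are attractive because they are *model-free*: they never evaluate a cost or a price. Grammatico, Parise, Colombino and Lygeros [3] prove convergence of the Picard, Krasnoselskij and Mann iterations for strongly convex quadratic costs, if the coupling is weak or has a suitable symmetric structure. De Persis and Grammatico [1], [2] propose the continuous-time counterpart, an integral law that drives projected-gradient agents. In [1], they seek global exponential convergence for large populations, under an inequality that bounds the coupling matrix by the strong convexity of the costs.

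Without strong convexity, these laws can be slow. For linear costs and vanishing gains, they reduce to the Frank–Wolfe method and to fictitious play. Convergence for monotone games was settled recently [4], [5], but the polynomial rate of fictitious play can be arbitrarily poor even in zero-sum games [6]. Faster methods, such as [7], [8], evaluate the game mapping and so are not model-free.

The closest results concern finite games. Bei, Chen and Zhang [9] find a Nash equilibrium from polynomially many observed deviations, by running the ellipsoid method on the unknown payoff table. Related feedback models are studied in [10], [11]. These methods search over a finite description of the game. Here, the unknowns include arbitrarily many convex functions and sets, seen only through one average.

In this paper, we ask how fast the best model-free coordinator is, and obtain three results.

1. For affine monotone games, one coordinator achieves exponential convergence, with an exponent of order $1/n^2$ that is independent of all other problem data (Theorem 1).
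2. This exponent is optimal up to a factor $\log n$. The lower bound holds for $\epsilon\le n^{-28}$ in the deterministic case and for $\epsilon\le n^{-4n}$ in the randomized case (Theorem 2).
3. For unknown smooth nonlinear prices, no bound polynomial in $n$ and $\log(1/\epsilon)$ exists, even in convex potential games (Theorem 3).

Our coordinator combines known tools: forecasts chosen through a fixed-point condition, as in defensive forecasting and deterministic calibration [12], [13], the center-of-gravity method [14], [15], and accuracy certificates [8]. The new step is to show that finitely many calibration tests certify an equilibrium, so that the private data need not be learned. To our knowledge, the lower bounds are new. One of them uses the resisting-oracle chain of Nemirovski and Yudin [14], and the last is in the spirit of the hidden-path bounds for Brouwer fixed points [16].

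Section II describes the setup. Section III presents the coordinator and the main results, Section IV discusses them, and Section V gives two applications. Section VI concludes. The proofs are in the Appendix.

### Basic notation

$\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbb B$ the closed unit ball of $\mathbb R^n$, and $\mathbf e_i$ the $i$th unit vector. We write $\boldsymbol x=\mathrm{col}(x^1,\dots,x^N)$, $\mathrm{avg}(\boldsymbol x)=\frac1N\sum_i x^i$ and $\boldsymbol{\mathcal X}=\mathcal X^1\times\dots\times\mathcal X^N$. For a continuous $q:\mathbb B\to\mathbb R^n$, we set $\|q\|_{\mathbb B}=\max_{\sigma\in\mathbb B}\|q(\sigma)\|$. The probability simplex in $\mathbb R^T$ is $\Delta_T$, and $\beta:=1-1/e$.

### Definitions

A mapping $q$ is $\mu$-strongly monotone if $(q(x)-q(y))^\top(x-y)\ge\mu\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\mu=0$. A function $f$ is $\ell$-strongly convex if $f-\frac\ell2\|\cdot\|^2$ is convex; we allow $\ell=0$.

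A point $\sigma\in\mathbb B$ solves VI$(\mathbb B,q)$ if $(y-\sigma)^\top q(\sigma)\ge0$ for all $y\in\mathbb B$. A solution exists whenever $q$ is continuous [17, Cor. 2.2.5].

## II. Technical background: Aggregative games and model-free coordinators

Each agent $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i$. Given the aggregate $\sigma$, it pays
$$J^i(x^i,\sigma)=f^i(x^i)+p(\sigma)^\top x^i .$$

**Standing Assumption 1.** *Convexity and monotonicity.* The sets $\mathcal X^i\subseteq\mathbb B$ are nonempty, compact and convex, and the price $p:\mathbb B\to\mathbb R^n$ is $1$-Lipschitz. For some $\ell\in[0,1]$, each $f^i:\mathcal X^i\to\mathbb R$ is lower semicontinuous and $\ell$-strongly convex, and $\sigma\mapsto p(\sigma)+\ell\sigma$ is monotone. □

**Remark 1.** The costs in [1] have $p(\sigma)=C\sigma$. Our assumption then reads $\ell I+\frac12(C+C^\top)\succeq0$, the non-strict form of the monotonicity condition in [1, Sec. IV]. The Lipschitz constant is only a normalization, since scaling all costs does not change the responses. If the costs are more than $1$-strongly convex, the assumption holds with $\ell=1$. □

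**Definition 1.** *Approximate aggregative equilibrium.* The gap of $\boldsymbol x\in\boldsymbol{\mathcal X}$ is
$$\Gamma(\boldsymbol x)=\frac1N\sum_{i=1}^N\Big(J^i(x^i,\mathrm{avg}(\boldsymbol x))-\min_{y\in\mathcal X^i}J^i(y,\mathrm{avg}(\boldsymbol x))\Big).$$
We call $\boldsymbol x$ an $\epsilon$-equilibrium if $\Gamma(\boldsymbol x)\le\epsilon$. □

For $\epsilon=0$, this is the aggregative equilibrium of [1].

**Definition 2.** *Model-free coordinator.* In round $t=1,\dots,T$, the coordinator broadcasts a signal $\sigma_t\in\mathbb B$ that depends only on its past observations. Each agent selects $x_t^i\in\arg\min_{y\in\mathcal X^i}J^i(y,\sigma_t)$, and the coordinator observes $a_t=\mathrm{avg}(\boldsymbol x_t)$. Finally, it broadcasts weights $\lambda\in\Delta_T$, and the agents adopt $\hat{\boldsymbol x}_T=\sum_t\lambda_t\boldsymbol x_t$.

The coordinator is *$\epsilon$-accurate* on a class of games if $\Gamma(\hat{\boldsymbol x}_T)\le\epsilon$ for every game in the class. A randomized coordinator must achieve this with probability at least $1/2$. □

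The sampled version of the integral law in [1],
$$\sigma_{t+1}=\sigma_t+k_t(a_t-\sigma_t),\tag{1}$$
generates signals in this way. Throughout, we count rounds, not arithmetic operations.

## III. Model-free dynamics for aggregative equilibrium seeking

The law (1) integrates the forecast error $d_t:=\sigma_t-a_t$, which makes its weighted mean small. We also make the error uncorrelated with a finite-dimensional space of functions of the forecast.

Fix an $m$-dimensional linear space $\mathcal P$ of continuous mappings $\mathbb B\to\mathbb R^n$ that contains the constant mappings and the identity. The main example is the space of all affine mappings, for which $m=n^2+n$.

**Algorithm 1.** Set $\mathcal Q_0=\{q\in\mathcal P:\|q\|_{\mathbb B}\le1\}$. In round $t$:

1. Let $q_t$ be the centroid of $\mathcal Q_{t-1}$. Broadcast a solution $\sigma_t$ of VI$(\mathbb B,q_t)$.
2. Observe $a_t$ and define the linear functional $g_t(q)=q(\sigma_t)^\top d_t$.
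3. Set $\mathcal Q_t=\{q\in\mathcal Q_{t-1}:g_t(q)\ge g_t(q_t)\}$.

After $T$ rounds, broadcast weights that attain
$$\nu_T:=\min_{\lambda\in\Delta_T}\max_{q\in\mathcal Q_0}\sum_t\lambda_tg_t(q).$$
If $d_t=0$ in some round, stop and put all the weight on that round, so that $\nu_T=0$.

We first show that $\nu_T$ decays exponentially, whatever the agents do. We then show that it controls the gap.

**Lemma 1.** *Exponential calibration.* For arbitrary observations $a_t\in\mathbb B$, we have $\nu_T\le4\beta^{T/m}$. □

**Proposition 1.** *Calibration certifies equilibrium.* Let $p\in\mathcal P$, let the $\boldsymbol x_t$ be optimal responses, and let $\lambda\in\Delta_T$ and $\nu\ge0$ satisfy
$$\textstyle\sum_t\lambda_tq(\sigma_t)^\top d_t\le\nu\|q\|_{\mathbb B}\quad\text{for all }q\in\mathcal P.$$
Then $\ell\sum_t\lambda_t\|d_t\|^2\le6\nu$, and $\Gamma(\hat{\boldsymbol x}_T)\le6\nu/s+8s$ for all $s\in(0,1]$. □

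**Theorem 1.** *Global exponential convergence.* If $p\in\mathcal P$, then for every $T\ge1$ and every selection of optimal responses, Algorithm 1 gives
$$\Gamma(\hat{\boldsymbol x}_T)\le32\,e^{-T/(5m)}.$$
If $\ell>0$, then also $\min_{t\le T}\|\sigma_t-a_t\|\le5\ell^{-1/2}e^{-T/(5m)}$.

In particular, $\lceil5(n^2+n)\ln(32/\epsilon)\rceil$ rounds suffice for all games with affine price that satisfy Standing Assumption 1. □

The coordinator also applies to the continuous-time agents of [1].

**Corollary 1.** *Projected-gradient agents.* Let $p\in\mathcal P$, $\ell>0$, and let each $f^i$ be twice continuously differentiable. Suppose that
$$\dot x^i=\Pi_{\mathcal X^i}\big(x^i,-\nabla f^i(x^i)-p(\sigma)\big),$$
where $\Pi$ is the projection onto the tangent cone. Hold each signal for a time $\tau\ge T/(2m\ell)$, and feed Algorithm 1 the average measured at the end of the hold. Then some $\sigma_t$, $t\le T$, is within $6\ell^{-1/2}e^{-T/(5m)}$ of its exact average optimal response. □

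Next, we show that the quadratic dependence on $n$ cannot be avoided.

**Theorem 2.** *Near-optimality for affine prices.* Let $n\ge8$ and $N\ge1$. An $\epsilon$-accurate coordinator needs
$$T\ \ge\ \frac{n^2\ln(1/\epsilon)}{121\,\ln(4n)}\tag{2}$$
rounds in each of the following cases.

(i) It is deterministic, $\epsilon\le n^{-28}$, and the class consists of the games with linear $f^i$ and $p(\sigma)=C\sigma$, $C=C^\top\succeq0$.

(ii) It may be randomized, $\epsilon\le n^{-4n}$, and the class consists of the games with linear $f^i$ and $p(\sigma)=C\sigma$, $C=-C^\top$. □

Finally, monotonicity and smoothness cannot replace the assumption $p\in\mathcal P$.

**Theorem 3.** *Exponential barrier for nonlinear prices.* There is an absolute constant $\kappa$ such that the following holds for all $n\ge2$ and $N\ge1$. Consider the games in which every $\mathcal X^i$ is the unit $1$-norm ball, $f^i$ is linear, and $p=\nabla\Psi$ for a convex $C^\infty$ function $\Psi$. Every $2^{-\kappa n^2}$-accurate coordinator on this class, deterministic or randomized, needs $T\ge2^{n-1}$ rounds. □

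## IV. Discussion on the convergence bounds

Theorem 1 requires no relation between a control gain and the problem data. To compare it with (1), take $n=2$, $\mathcal X^i=\mathbb B$, $f^i=\frac\ell2\|\cdot\|^2$, and let $C$ be the rotation by $\pi/2$. While $\|\sigma_t\|\le\ell$, the law (1) multiplies $\|\sigma_t\|^2$ by
$$(1-k_t)^2+k_t^2/\ell^2\ \ge\ 1/(1+\ell^2).$$
Its local exponent is thus $O(\ell^2)$ for every choice of gains. The exponent in Theorem 1 is $1/30$ for all $\ell$.

The three theorems also measure the value of knowing the price. If $p$ is known, we can take $\mathcal P$ to be the span of $p$, the identity and the constants, so that $m\le n+2$.

| Knowledge of the price | Rounds |
|---|---|
| Known | $O(n\log(1/\epsilon))$ |
| Unknown, affine | $O(n^2\log(1/\epsilon))$, tight up to $\log n$ in the ranges of Theorem 2 |
| Unknown, polynomial of degree $r\ge1$ | $O\big(n\binom{n+r}{r}\log(1/\epsilon)\big)$ |
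| Unknown, smooth | at least $2^{n-1}$ for $\epsilon=2^{-\kappa n^2}$ |

At the accuracy of Theorem 3, knowing the price reduces $2^{n-1}$ rounds to $O(n^3)$.

Centroids are costly to compute. Replacing the sets $\mathcal Q_t$ by the ellipsoids of the central-cut ellipsoid method gives $O(m^2\log(m/\epsilon))$ rounds, by the same proof. For affine mappings, the resulting update integrates $d_t[\sigma_t^\top\ 1]$ with an adaptive matrix gain. It is therefore an integral law on both the error and its product with the signal.

The lower bounds do not rely on tie-breaking, since the responses in our constructions are almost surely unique vertices. A unique minimizing vertex of a linear cost remains optimal after adding $\frac\ell2\|x\|^2$ with $\ell$ small, and the gap changes by at most $\ell/2$. Hence the bounds also hold over strongly convex quadratic costs, provided $\ell>0$ may be arbitrarily small. They concern settled responses, and do not apply to a coordinator that observes the transients of the agents.

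## V. Illustrative applications: Demand side management and matrix games

In demand side management over $n$ time slots, the price in each slot is often an increasing affine function of the demand in that slot. Then $C$ is diagonal and we can take $m=2n$. Thus $\lceil10n\ln(32/\epsilon)\rceil$ rounds suffice, for unknown slopes and any number of consumers with convex costs and constraints.

As a second application, consider a zero-sum game with unknown payoff matrix in $[-1,1]^{n\times n}$. A query presents a mixed strategy to one player and returns a pure best response, but no payoff.

**Corollary 2.** *Best-response complexity of matrix games.* A deterministic algorithm finds strategies with duality gap at most $\epsilon$ in $O(n^2\log(n/\epsilon))$ queries. If $n\ge16$ and $\epsilon\le n^{-2n}$, every randomized algorithm that succeeds with probability at least $1/2$ needs $\Omega(n^2\log(1/\epsilon)/\log n)$ queries. □

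## VI. Conclusion and outlook

In monotone aggregative games with affine prices, aggregate feedback alone suffices for exponential convergence. The best uniform exponent is of order $1/n^2$, up to a logarithmic factor. For general smooth prices, high accuracy requires exponentially many rounds.

The factor $\log n$ remains open. So do randomized lower bounds at polynomial accuracy, and the optimal dependence on $n$ when $\ell$ is bounded below.

## Appendix: Proofs

### Proof of Lemma 1

Assume that no $d_t$ vanishes. Then $g_t\ne0$, because $\mathcal P$ contains the constants. By Grünbaum's theorem [15], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $\beta$ of its volume. Hence $\mathrm{vol}\,\mathcal Q_T\le\beta^T\mathrm{vol}\,\mathcal Q_0$.

Since $\sigma_t$ solves VI$(\mathbb B,q_t)$ and $a_t\in\mathbb B$, we have $g_t(q_t)\le0$. Moreover, $|g_t|\le2$ on $\mathcal Q_0$, so $r:=\nu_T/4\in[0,\frac12]$.

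By the minimax theorem, some $q^\circ\in\mathcal Q_0$ satisfies $g_t(q^\circ)\ge\nu_T$ for all $t$. For every $q\in\mathcal Q_0$,
$$g_t\big((1-r)q^\circ+rq\big)\ge\nu_T/2-2r=0\ge g_t(q_t).$$
Thus $(1-r)q^\circ+r\mathcal Q_0\subseteq\mathcal Q_T$, and comparing volumes gives $r^m\le\beta^T$. ■

### Proof of Proposition 1

Define
$$h(\boldsymbol x)=\tfrac1N\textstyle\sum_if^i(x^i)-\tfrac\ell2\|\mathrm{avg}(\boldsymbol x)\|^2,\qquad\tilde p(\sigma)=p(\sigma)+\ell\sigma .$$
The function $h$ is convex, since $\frac1N\sum_i\|x^i\|^2-\|\mathrm{avg}(\boldsymbol x)\|^2$ is a nonnegative quadratic form. The mapping $\tilde p$ is monotone and $2$-Lipschitz.

The profile $\boldsymbol x_t$ minimizes $h+\frac\ell2\|\mathrm{avg}(\cdot)\|^2+p(\sigma_t)^\top\mathrm{avg}(\cdot)$ over $\boldsymbol{\mathcal X}$. Hence, for every $\boldsymbol y\in\boldsymbol{\mathcal X}$ with average $y$,
$$h(\boldsymbol x_t)-h(\boldsymbol y)\le(\tilde p(\sigma_t)-\ell d_t)^\top(y-a_t).$$
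Substituting $y-a_t=y-\sigma_t+d_t$ and using the monotonicity of $\tilde p$, we obtain
$$h(\boldsymbol x_t)-h(\boldsymbol y)+\tilde p(y)^\top(a_t-y)\le q_y(\sigma_t)^\top d_t-\ell\|d_t\|^2,$$
where $q_y(\sigma)=p(\sigma)-p(y)+2\ell(\sigma-y)$. This mapping belongs to $\mathcal P$, and $\|q_y\|_{\mathbb B}\le6$.

Write $\hat{\boldsymbol x}=\hat{\boldsymbol x}_T$ and $\hat a=\mathrm{avg}(\hat{\boldsymbol x})$. Averaging with the weights $\lambda_t$ and using the convexity of $h$ gives
$$h(\hat{\boldsymbol x})-h(\boldsymbol y)+\tilde p(y)^\top(\hat a-y)+\ell\textstyle\sum_t\lambda_t\|d_t\|^2\le6\nu .\tag{3}$$
The choice $\boldsymbol y=\hat{\boldsymbol x}$ proves the first claim.

Now take $\boldsymbol y=(1-s)\hat{\boldsymbol x}+s\boldsymbol z$, where $\boldsymbol z\in\boldsymbol{\mathcal X}$ has average $z$. By convexity and $\|\tilde p(y)-\tilde p(\hat a)\|\le4s$, inequality (3) yields
$$h(\hat{\boldsymbol x})-h(\boldsymbol z)+\tilde p(\hat a)^\top(\hat a-z)\le6\nu/s+8s .$$
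The left side equals $\frac1N\sum_i\big(J^i(\hat x^i,\hat a)-J^i(z^i,\hat a)\big)+\frac\ell2\|\hat a-z\|^2$. Maximizing over $\boldsymbol z$ proves the second claim. ■

### Proof of Theorem 1

Apply Proposition 1 with $\nu=4\beta^{T/m}$ and $s=\beta^{T/(2m)}$, and note that $\beta^{1/2}\le e^{-1/5}$. ■

### Proof of Corollary 1

During a hold, the exact response $x_t^i$ is a rest point of agent $i$. Strong convexity and monotonicity of the normal cone imply that the distance to it decays at rate $\ell$. Hence the measured average is within $2e^{-\ell\tau}\le2\beta^{T/m}$ of the exact one.

Lemma 1 applies to the measured averages. Therefore the exact responses satisfy the hypothesis of Proposition 1 with $\nu=6\beta^{T/m}$, and its first claim gives the result. ■

### Conventions for the lower bounds

All agents have the same polytope $\mathcal X$ and the same linear cost $f$, so we treat them as one agent. The output $\hat x$ is then a point determined by the observations.

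The cost contains a term $c^\top x$, where $c$ is uniformly distributed on a small ball or cube, independently of all other random data. In each construction, a deterministic coordinator can generate only finitely many signals and vertices. Ties between vertices therefore have probability zero, and we discard them.

We normalize the Lipschitz constant at the end of each construction, by dividing all costs by a common factor.

**Lemma 2.** *Gap on the $1$-norm ball.* Let $\mathcal X$ be the unit $1$-norm ball and $f(x)=c^\top x$. Let $p$ be monotone, with $p(x^*)=0$ for some $\|x^*\|_1\le\frac12$. The response to $\sigma$ is $-\mathrm{sign}(w_j)\mathbf e_j$, where $w=p(\sigma)+c$ and $j$ maximizes $|w_j|$. Moreover, for $x\in\mathcal X$,
$$\Gamma(x)\ge\tfrac12\|p(x)\|_\infty-2\|c\|_\infty .\qquad\square$$

*Proof.* The first claim is immediate. For the second, $\Gamma(x)=(p(x)+c)^\top x+\|p(x)+c\|_\infty$. By monotonicity, $p(x)^\top x\ge p(x)^\top x^*\ge-\frac12\|p(x)\|_\infty$. ■

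### Proof of Theorem 2

Let $K=\lfloor n/4\rfloor$, so that $K\ge2$ and $K\ge2n/11$. It suffices to prove
$$T\ln(4n)\ge\tfrac14K^2\ln(1/\epsilon).\tag{4}$$
We use only the first $4K$ coordinates and write $\sigma=(u,v)$, with $u,v\in\mathbb R^{2K}$.

Both constructions have a random matrix $W$ and a residual $r=u-Wv$. Responses carry information on the rest of the game only when $r$ is small. We show that the coordinator must make $r$ small along about $K$ independent directions $v$, each of which reveals order $K\log(1/\epsilon)$ bits of $W$.

**Part (i).**

*The games.* Set $\gamma=n^{-2}$, $\zeta=\gamma/5$ and $\eta=2n\sqrt\epsilon$. Since $\epsilon\le n^{-28}$ and $n\ge8$,
$$40n^3\eta\le\epsilon^{1/4},\qquad11\eta\sqrt n\le\zeta .$$
Let $W$ have independent centered Gaussian entries with standard deviation $\eta/n$. By Markov's inequality for the squared Frobenius norm, $\|W\|\le\eta$ with probability at least $3/4$. Let $\|c\|\le\eta^3$.

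For orthonormal vectors $y_1,\dots,y_K\in\mathbb R^{2K}$, let $\mathcal X$ be the convex hull of the points $(\pm\mathbf e_i,0)$ and the *keys* $(0,y_j)$. Define
$$f(x)=\eta^2\textstyle\sum_j(j\gamma-3)y_j^\top v+c^\top x,\qquad p=\nabla\big(\tfrac12\|u-Wv\|^2+\tfrac{\eta^2}2\|v\|^2\big),$$
where $x=(u,v)$. Thus $p=(r,\ \eta^2v-W^\top r)$.

Call a signal *open* if $\|r\|_\infty\le10\eta^2$. If $\|W\|\le\eta$, then $p$ is $2$-Lipschitz and the following hold.

- (a) At a signal that is not open, no key is optimal. Indeed, some $(\pm\mathbf e_i,0)$ costs at most $-\|r\|_\infty+\eta^3$, while every key costs at least $-4\eta^2-\frac12\|r\|_\infty-\eta^3$.
- (b) At an open signal, key $j$ costs $\eta^2(y_j^\top v+j\gamma-3+\varepsilon_j)$, where $|\varepsilon_j|\le11\eta\sqrt n\le\zeta$.

*The last key is needed.* Let $\|W\|\le\eta$, and let $x^*=(u^*,v^*)$ be an equilibrium. It is a convex combination of vertices that are optimal at the signal $x^*$. By (a) and (b), their cost is at most $-\eta^2$.

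So $(\pm\mathbf e_i,0)$ can be used only if $\pm r_i<0$, which implies $|u_i^*|\le|(Wv^*)_i|$. These vertices therefore have total weight $\|u^*\|_1\le\eta\sqrt n\le\frac12$.

It follows that some optimal key $j$ has weight $y_j^\top v^*\ge1/(2K)$, and $x^*$ is open by (a). Comparing keys $j$ and $K$ in (b) gives
$$y_K^\top v^*\ge\frac1{2K}-K\gamma\ge\frac1{4K}\ge\frac1n .$$
Hence every $\hat x=(\hat u,\hat v)\in\mathcal X$ with $y_K^\top\hat v=0$ satisfies
$$\Gamma(\hat x)\ge(p(\hat x)-p(x^*))^\top(\hat x-x^*)\ge\eta^2\|\hat v-v^*\|^2\ge4\epsilon .\tag{5}$$
After the costs are halved, the gap still exceeds $\epsilon$.

*Choosing the keys.* Fix $(W,c)$ and simulate the coordinator. Start with $k=0$, $S=\{0\}$ and a fixed unit vector $y_1$. In each round:

1. If the signal is open and $\mathrm{dist}(v,S)>\zeta$, call it *new*. Increase $k$ by one and replace $S$ by $S+\mathrm{span}(v)$. If now $k=K-1$, abort. Otherwise choose, by a fixed rule, a unit vector $y_{k+1}$ orthogonal to $S$ and to the earlier keys.
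2. Answer with the cheapest among the points $(\pm\mathbf e_i,0)$ and the keys $1,\dots,k+1$.

Suppose that $\|W\|\le\eta$ and the simulation does not abort, so that $k\le K-2$ at the end. Choose $y_{k+2},\dots,y_K$ orthonormal and orthogonal to $S$, to the earlier keys and to the output component $\hat v$. This is possible because $K+k+1\le2K$.

All simulated answers are the true responses of the resulting game. For signals that are not open, this follows from (a). At an open signal with updated counter $k'$, we have $|y_j^\top v|\le\zeta$ for every $j\ge k'+1$. By (b), each key $j>k'+1$ costs at least $\eta^2(\gamma-4\zeta)>0$ more than key $k'+1$.

By (5), the coordinator fails on this game. Therefore, for an $\epsilon$-accurate coordinator, the simulation aborts with probability at least $3/4$. In particular, $T\ge1$.

*Counting.* In each round, record either the abort, or the label of the answer and whether the signal was open. There are at most $3n$ symbols, so at most $(3n)^T$ records end with an abort. A record determines all signals and keys, independently of $(W,c)$.

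Fix such a record, with new signals $(u^k,v^k)$, $k=1,\dots,K-1$. If it occurs, each row $w_i^\top$ of $W$ satisfies $|u_i^k-w_i^\top v^k|\le10\eta^2$ for all $k$.

Given $w_i^\top v^1,\dots,w_i^\top v^{k-1}$, the variable $w_i^\top v^k$ is Gaussian with standard deviation at least $\zeta\eta/n$. Each inequality therefore has conditional probability at most
$$\frac{20\eta^2n}{\sqrt{2\pi}\,\zeta\eta}\le40n^3\eta\le\epsilon^{1/4}.$$
The $2K$ rows are independent, so $\frac34\le(3n)^T\epsilon^{K(K-1)/2}$. Since $T\ge1$ and $K-1\ge K/2$, this implies (4).

**Part (ii).**

*The games.* Define $\theta$ by $\theta^{K+1}=2\epsilon$. From $\epsilon\le n^{-4n}$ and $K+1\le3n/8$, we get $\sqrt\theta\le1/(32n^3)$.

Let the entries of $W$ and of $b\in\mathbb R^{2K}$ be independent and uniform on $[-\frac1{2n},\frac1{2n}]$. Split $v$ and $b$ into blocks $v_k,b_k\in\mathbb R^2$. Set
$$R=I_K\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad D=\mathrm{diag}(\theta I_2,\dots,\theta^KI_2),$$
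$$p(u,v)=\big(Rr,\ RD(v-b)-W^\top Rr\big).$$
Let $\mathcal X$ be the unit $1$-norm ball of $\mathbb R^{4K}$, and let $f(x)=c^\top x$ with $\|c\|_\infty\le\theta^{K+1}/20$.

The Jacobian of $p$ is $L^\top\mathrm{diag}(R,RD)L$, where $L=\left[\begin{smallmatrix}I&-W\\0&I\end{smallmatrix}\right]$. It is skew-symmetric, with norm at most $25/16$, so halving the costs normalizes the game. The constant part of $p$ can be moved into $f$. The price vanishes at $(Wb,b)$, whose $1$-norm is at most $\frac12$.

This distribution does not depend on the coordinator. By Fubini's theorem, we may assume that the coordinator is deterministic and succeeds with probability at least $\frac12$ over the game. We count its output as signal $T+1$.

*Levels.* For $k=1,\dots,K+1$, let
$$\mu_k=\max\Big\{\|r\|_\infty,\ \max_{i<k}\theta^i\|v_i-b_i\|_\infty\Big\}.$$
Say that a signal *reaches level $k$* if $\mu_k\le4\theta^k$. It then reaches all lower levels too.

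We have $\|W^\top Rr\|_\infty\le\frac14\|r\|_\infty$. Hence some price coordinate in the $u$-part or in the blocks $i<k$ has modulus at least $\frac45\mu_k$. All coordinates in the other blocks have modulus at most $2\theta^k+\frac14\mu_k$. By Lemma 2, this has two consequences.

- If a signal does not reach level $k\le K$, its response depends only on $W$, $c$ and $b_1,\dots,b_{k-1}$.
- An output that does not reach level $K+1$ has gap at least $\frac32\theta^{K+1}=3\epsilon$, which exceeds $\epsilon$ after halving.

Let $(u^k,v^k)$ be the first signal that reaches level $k$, and let $[v]_i$ denote the first entry of block $i$. For $k\le K$, the existence and the value of this signal are independent of $b_k$.

Put $\gamma=1/(8n^2)$. Except on an event of probability at most $4\gamma nK\le\frac18$, every such signal satisfies $|[v^k-b]_k|\ge2\gamma$.

*Independence.* Suppose that these inequalities hold and the coordinator succeeds. Define the $K\times K$ matrix $Z_{ik}=[v^k-v^{K+1}]_i$. Then
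$$|Z_{kk}|\ge2\gamma-4\theta\ge\gamma,\qquad|Z_{ik}|\le8\theta^{k-i}\ \ (i<k),\qquad|Z_{ik}|\le2\ \ (i>k).$$
The matrix with entries $\theta^{(i-k)/2}Z_{ik}$ has the same determinant and the same diagonal. Its off-diagonal part has norm at most $8K\sqrt\theta\le\gamma/2$. Therefore
$$|\det Z|\ge(\gamma/2)^K.\tag{6}$$
In addition,
$$\|u^k-u^{K+1}-W(v^k-v^{K+1})\|_\infty\le8\theta^k,\qquad k=1,\dots,K.\tag{7}$$

*Counting.* There are at most $(2n)^T$ response sequences. There are at most $2^{T+K+1}$ nondecreasing lists of rounds at which the levels are first reached. Each pair of choices fixes all the $(u^k,v^k)$.

Consider a pair that satisfies (6). In one row of $W$, condition on the second entry of each block. The other $K$ entries have joint density at most $n^K$. So this row satisfies (7) with probability at most
$$\frac{n^K\prod_{k=1}^K16\theta^k}{(\gamma/2)^K}=\big(256n^3\sqrt{2\epsilon}\big)^K\le\epsilon^{K/4}.$$
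The $2K$ rows are independent. Hence
$$\tfrac12\le\tfrac18+(4n)^T2^{K+1}\epsilon^{K^2/2}.$$
This gives $T\ln(4n)\ge\frac12K^2\ln(1/\epsilon)-(K+3)\ln2$, which implies (4). ■

### Proof of Theorem 3

We hide an $n$-digit binary counter in a convex function. The responses reveal the digits only up to the first incorrect one. Changing a digit changes the correct values of all lower digits.

*The counter.* Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(z)=\psi(2-|z|)$ and $\delta=2^{-n}/(8n)$.

Let $\xi_{l,j}$, for $1\le l\le n$ and $0\le j\le2^n$, be independent and uniform on $[-1,1]$. Define smooth functions on $[0,2^n]$ by
$$\phi_l(z)=(1-\psi(z-j))\,\xi_{l,j}+\psi(z-j)\,\xi_{l,j+1},\qquad z\in[j,j+1].$$
For $s\in\mathbb R^n$, define recursively, from $l=n$ down to $l=1$,
$$\alpha_l=2^{l-1}+\sum_{j>l}2^{j-1}\omega_j,\qquad\rho_l=s_l-\phi_l(\alpha_l),\qquad\omega_l=\chi(\rho_l/\delta).$$
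The digit $\omega_l$ equals $1$ if $|\rho_l|\le\delta$. It vanishes, with its derivatives, if $|\rho_l|\ge2\delta$. Let $I_l$ be the indicator of $|\rho_l|<2\delta$.

*Derivative bounds.* View $\phi_l(\alpha_l)$ as a function of $\rho_{l+1},\dots,\rho_n$. Its first and second partial derivatives are $O(4^n/\delta^2)$, and those involving $\rho_j$ vanish when $I_j=0$.

Let dots denote derivatives along a line in $s$. There is thus a deterministic $\Lambda=2^{O(n)}$, $\Lambda\ge2$, such that
$$|\dot\rho_l-\dot s_l|\le(\Lambda-1)\sum_{j>l}|\dot\rho_j|,\qquad|\ddot\rho_l|\le(\Lambda-1)\sum_{j>l}\big(|\ddot\rho_j|+I_j\dot\rho_j^2\big).$$
Downward induction gives
$$\Big|\frac{\partial\rho_l}{\partial s_j}\Big|\le\Lambda^{j-l}\ \ (j>l),\qquad|\ddot\rho_l|\le\sum_{j>l}\Lambda^{j-l}I_j\dot\rho_j^2 .\tag{8}$$

*The game.* Set $\theta=\delta/(16\Lambda)$, so that $\sum_{i\ge1}(\theta\Lambda)^i\le\delta/8$. With $s_l=\theta^{-2(n+1-l)}\sigma_l$, where $\sigma_l$ is the $l$th coordinate of the signal, define
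$$\Psi(\sigma)=\theta^{2n+2}\sum_{l=1}^n\theta^{-l}\ln\cosh\rho_l(s).$$
The first derivative of $\ln\cosh$ is bounded by $1$. Its second derivative is positive, and at least $\frac12$ on $[-2\delta,2\delta]$. By (8),
$$\ddot\Psi\ge\theta^{2n+2}\sum_j\theta^{-j}I_j\dot\rho_j^2\Big(\frac12-\frac\delta8\Big)\ge0,$$
so $\Psi$ is convex. Again by (8), $p=\nabla\Psi$ is $2^{O(n^2)}$-Lipschitz, and
$$p_j=\theta^j(\tanh\rho_j+\varepsilon_j),\qquad|\varepsilon_j|\le\delta/8.\tag{9}$$
The coordinate $p_j$ is determined by $\rho_1,\dots,\rho_j$ and their gradients.

Let $f(x)=c^\top x$ with $\|c\|_\infty\le\theta^{n+1}$. The price vanishes at the point where all $\rho_l=0$. There $|s_l|\le1$, so its $1$-norm is at most $2\theta^2$ and Lemma 2 applies.

Suppose that $\omega_l<1$ at some signal. Then $|\rho_l|>\delta$, and (9) gives $|p_l|\ge\frac38\delta\theta^l$. Hence $|p_l+c_l|\ge\delta\theta^l/4$, whereas $|p_j+c_j|\le2\theta^{l+1}\le\delta\theta^l/8$ for $j>l$. By Lemma 2:

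(∗) If $\omega_l<1$, the response is determined by $c$ and $p_1,\dots,p_l$. If the signal belongs to $\mathcal X$, its gap is at least $\theta^{n+1}$.

*The counter advances slowly.* Fix a deterministic coordinator with $T+1\le2^{n-1}$, and count its output as signal $T+1$. Let $\mathcal F_t$ be generated by $c$ and the $\xi_{l,j}$ with $j\le2t$. Call a signal *lucky in round $t$* if, for some $l$, both $\alpha_l\ge2t-1$ and $|\rho_l|<2\delta$.

An $\mathcal F_{t-1}$-measurable signal is lucky with probability at most $4n\delta$. To see this, fix $l$ and condition on $\mathcal F_{t-1}$ and on $\phi_{l+1},\dots,\phi_n$. This fixes $s_l$ and $\alpha_l$. If $\alpha_l\ge2t-1$, then $\phi_l(\alpha_l)$ is a convex combination of two uniform variables that are independent of the conditioning. Its density is therefore at most $1$.

Now consider a signal that is not lucky in round $t\le2^{n-1}$. All $\alpha_l$ and $\omega_l$, and their gradients, can be computed from the signal and $\mathcal F_t$, in decreasing order of $l$. Indeed, if $\alpha_l\ge2t-1$, the digit and its gradient are zero. Otherwise, $\phi_l$ is known near $\alpha_l$.

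Let $\tau=\sum_j2^{j-1}\omega_j$. Either $\tau=0$, or $\tau\le\alpha_i<2t-1$, where $i$ is the lowest nonzero digit. In both cases $\tau<2t-1\le2^n-1$. So there is a lowest index $l$ with $\omega_l<1$.

For $i\le l$, all digits below $i$ equal $1$, and hence $\alpha_i\le\tau+1<2t$. Thus $\rho_1,\dots,\rho_l$ and their gradients can also be computed from $\mathcal F_t$. By (∗), so can the response.

Finally, run the coordinator against the answers given by this computation, whether or not the signals are lucky. In this run, signal $t$ is $\mathcal F_{t-1}$-measurable. With probability at least $1-4n\delta\,2^{n-1}=\frac34$, no signal is lucky. The run then coincides with the true one, and the output has gap at least $\theta^{n+1}$ by (∗).

After normalization, this gap exceeds $2^{-\kappa n^2}$ for an absolute constant $\kappa$. The distribution of the games does not depend on the coordinator, so the bound extends to randomized coordinators by Fubini's theorem. ■

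### Proof of Corollary 2

Let $A$ be the payoff matrix. For the upper bound, take one agent with $f=0$,
$$\mathcal X=\tfrac1{\sqrt2}(\Delta_n\times\Delta_n),\qquad C=\frac1n\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix}.$$
The duality gap equals $2n\Gamma$, and we can take $m=n^2+2n+1$.

Since $\mathcal X$ is known here, in Algorithm 1 we solve the variational inequality over $\mathcal X$ instead of $\mathbb B$. A solution exists by [17, Cor. 2.2.5]. Lemma 1 still holds, because $a_t\in\mathcal X$ gives $g_t(q_t)\le0$. Every signal is now a scaled pair of mixed strategies, so a round takes two queries. Theorem 1 gives the bound.

For the lower bound, take the normalized game from Theorem 2(ii) in dimension $4\lfloor n/8\rfloor$, and write its cost as $(C\sigma+c_0)^\top x$. Let both players choose vertices of the $1$-norm ball, with duplicates added to obtain $n$ actions. Define the loss of the first player as
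$$A(x,y)=x^\top Cy+c_0^\top(x-y).$$
Then $A(x,y)=-A(y,x)$. Since $\|C\|\le25/32$ and $\|c_0\|_\infty\le\theta$, also $|A(x,y)|\le1$.

For either player, a best response to a mixed strategy with mean $\sigma$ is an optimal response to the signal $\sigma$. The duality gap of two mixed strategies with means $x$ and $y$ is $\Gamma(x)+\Gamma(y)$. The proof of Theorem 2(ii) allows any output in $\mathcal X$, so (2) applies. ■
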